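\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Source-by-Source Dominance of Cyclic over Probabilistic Scheduling with Dedicated and Shared Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a status update system in which each of $N$ sources has a dedicated server and all sources share one more server. For exponential service times, Liyanaarachchi, Ulukus and Akar showed that the optimal weighted mean age of information of cyclic scheduling is at most that of probabilistic scheduling. We show that the comparison holds for each source separately, and in distribution. If the scheduling probabilities are multiples of $1/K$, a golden ratio pattern of length $K$ makes the age of every source stochastically smaller, whatever the service rates. When $K$ is the least common denominator, no shorter pattern does so. We also bound the optimal gain from below in closed form, determine exactly when it is zero, and show that the ratio of the two optima is at most $2(N+1)/(N+3)$, which is sharp. Finally, for rational probabilities, one pattern retains the stochastic dominance for all source-dependent shared service time distributions with finite means and all independent packet drops. Such a pattern may need length $2^{\Omega(\sqrt N)}$.
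\end{abstract}

\section{Introduction}
In remote monitoring and control, an update is useful only while it is fresh. The usual measure of freshness is the age of information (AoI), the time since the generation of the newest update held by the monitor \cite{survey}. A second path from a source to the monitor lowers the age. In relay networks and edge computing, this second path is often common to many sources, and a scheduler must divide it among them.

Liyanaarachchi, Ulukus and Akar \cite{LUA} studied such a system for schedulers that do not observe the ages. A probabilistic scheduler (PS) draws each source independently from a probability mass function (pmf), while a cyclic scheduler (CS) repeats a finite pattern. Their Theorem~1 compares the optimal weighted mean ages $\Delta_C^*$ and $\Delta_P^*$ of the two classes. Its proof is a limiting argument over long random patterns, and yields $\Delta_C^*\le\Delta_P^*$. The argument gives neither a strict inequality nor a particular pattern. It also concerns one weighted sum of means, so it leaves open whether some sources pay for the improvement of others.

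In this work, we compare the two schedulers through the whole age distribution of each source. Our contributions are as follows:
\begin{itemize}
\item In the model of \cite{LUA}, for every rational pmf $p$, we give an explicit pattern under which no source has a larger age violation probability at any threshold. The probability is strictly smaller at every positive threshold for each source with $0<p_n<1$. The pattern depends only on $p$ and has the least possible length. Rationality is necessary for this, but the mean ages of these sources can be improved simultaneously for every pmf (Theorem~\ref{thm:golden}).
\item In the same model, we give a closed-form lower bound on $\Delta_P^*-\Delta_C^*$, and show that the difference is zero exactly when the optimal PS serves a single source. We also prove the sharp bound $\Delta_P^*/\Delta_C^*\le 2(N+1)/(N+3)$ (Theorem~\ref{thm:gain}).
\item We extend the dominance, again for rational $p$, to source-dependent service times at the shared server, a setting left open in \cite{LUA}, and to independent packet drops. One pattern works for all finite-mean service time distributions and all drop probabilities below one. For some pmfs, every such pattern has length $2^{\Omega(\sqrt N)}$ (Theorem~\ref{thm:general}).
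\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Sections~\ref{sec:model} and~\ref{sec:pol} define the system and the schedulers. Section~\ref{sec:aoi} derives the age distribution. Sections~\ref{sec:dom}--\ref{sec:het} present the three theorems, whose proofs are in the appendices. Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
Cyclic AoI scheduling has mostly been studied for a single server, with the weighted mean age as the objective. The work in \cite{GAU} finds the optimal pattern for two sources with heterogeneous service times. It also shows that, for two sources with given frequencies, even spacing minimizes both mean ages. Two sources with packet drops are treated in \cite{drops}, and \cite{scalable} gives heuristics for many sources. For a slotted single-server network, \cite{Kadota} shows that randomized scheduling is within a factor of two of the optimum. Our ratio bound is of the same type, with dedicated servers and with the exact constant for each $N$.

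The two basic constructions that we use are known. The golden ratio schedule is due to Itai and Rosberg \cite{IR}, and was used for periodic scheduling with linear costs in \cite{BarNoy}. Kempe, Schulman and Tamuz \cite{KST} analyze its infinite, aperiodic version and show that the gaps of each symbol differ by a factor of at most three. The work in \cite{Frisch} attains a factor of two with other infinite sequences. These results do not give a pattern of a prescribed length. We need every length, Fibonacci or not, and a comparison of the full gap distribution with the geometric one.

The second construction interleaves arithmetic progressions with random offsets. It is due to Immorlica and Kleinberg \cite{IK}, as is the idea of comparing its gaps with Poisson variables in the convex order; a similar construction appears in \cite{KST}. That comparison holds on average over the offsets. For Theorem~\ref{thm:general} we turn it into an exact statement about one finite pattern. To do so we join long runs of different periodic blocks, a device also used in \cite{Frisch}.

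The closest work is \cite{LUA}, which introduces the model, computes mean ages through absorbing Markov chains, optimizes the PS, and proves $\Delta_C^*\le\Delta_P^*$. Our proofs do not depend on that analysis.

\section{System Model}\label{sec:model}
There are $N\ge2$ sources. Source-$n$ has a dedicated server with exponential service times of rate $\mu_n>0$. The shared server has exponential service times of rate $\mu>0$. All service times are independent. Each server takes a freshly generated packet as soon as it completes the previous one, and the monitor keeps the newest packet of each source. We call this the \emph{base model}; it is the model of \cite{LUA}.

In the \emph{general model}, the shared service times of source-$n$ are independent copies of an arbitrary positive random variable $Y_n$ with finite mean. In addition, each source-$n$ packet on the shared server is dropped at the end of its service with probability $\varepsilon_n<1$, independently of everything else. The dedicated servers are unchanged.

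Let $\Delta_n(t)$ be the age of source-$n$. The steady-state age $\Delta_n$ is defined by taking $\pr(\Delta_n>x)$ to be the long-run time average of $\pr(\Delta_n(t)>x)$. Given positive weights with unit sum, the weighted AoI is $\sum_n w_n\e[\Delta_n]$. In the base model, $\Delta_P^*$ denotes its minimum over all pmfs, and $\Delta_C^*$ its infimum over all finite patterns.

\section{Scheduling Policies}\label{sec:pol}
\subsection{Probabilistic and Cyclic Schedulers}
The PS with pmf $p$ gives each shared transmission to source-$n$ with probability $p_n$, independently. The CS with pattern $C$ repeats $C$ forever. We write $\Delta_n^p$ and $\Delta_n^C$ for the resulting ages. The \emph{frequency} of a source is its fraction of the entries of $C$. Its \emph{gaps} are the cyclic distances between its consecutive occurrences.

We say that $C$ \emph{dominates} $p$ if
\begin{align}\label{eq:dom}
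\pr(\Delta_n^C>x)\le\pr(\Delta_n^p>x)\qquad\text{for all $n$ and all $x>0$}.
\end{align}
It \emph{strictly dominates} $p$ if, in addition, \eqref{eq:dom} is strict for all $x>0$ whenever $0<p_n<1$.

\subsection{Golden Ratio Pattern}
Let $p_n=k_n/K$ with nonnegative integers $k_n$, and let $\alpha=(\sqrt5-1)/2$. Split the indices $0,\dots,K-1$ into consecutive blocks, one of size $k_n$ for each source, with a largest block first. Place index $i$ at the point $i\alpha \bmod 1$ of a circle of unit length, and label it with its source. The \emph{golden ratio pattern} \cite{IR} lists the labels in their order around the circle. For example, $(k_1,k_2,k_3)=(3,2,1)$ gives $[1,3,1,2,1,2]$.

\subsection{Interleaved Frames}
Let $p_n=k_n/K$ as above, and let $\theta_1,\dots,\theta_N$ be independent and uniform on $[0,1)$. Give source-$n$ the points $(i+\theta_n)/k_n$ for $0\le i<k_n$. Listing the labels in increasing order of the points gives a random pattern of length $K$ and frequencies $p$, which we call the \emph{interleaved frame} \cite{IK}.

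\section{AoI Analysis}\label{sec:aoi}
The age of source-$n$ is the smaller of its ages through the two servers, and these two ages are independent. For $t>x$, the age through the dedicated server exceeds $x$ exactly when that server has at most one completion in $[t-x,t]$. Writing $Z_n$ for the steady-state age through the shared server alone, we have in both models
\begin{align}\label{eq:prod}
\pr(\Delta_n>x)=(1+\mu_nx)e^{-\mu_nx}\,\pr(Z_n>x).
\end{align}

For the rest of this section, consider the base model. Let $\nu_{n,j}$ be the probability that $j$ consecutive shared transmissions contain no source-$n$ packet, with $\nu_{n,0}=1$. For a CS, the first of these transmissions is chosen uniformly from the pattern. For the PS, $\nu_{n,j}=(1-p_n)^j$. If source-$n$ has frequency $u>0$ in a pattern and $G$ is a uniformly chosen one of its gaps, then
\begin{align}\label{eq:gap}
\e[G]=1/u,\qquad \nu_{n,j}=u\,\e[(G-j)^+]\ge(1-ju)^+,\qquad \nu_{n,1}=1-u.
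\end{align}

The completions of the shared server form a Poisson process that is independent of the source labels. If $j+1$ completions fall in $[t-x,t]$, then exactly $j$ transmissions both start and end in this interval. The number of completions before $t-x$ is independent of this event, and becomes uniform modulo the pattern length as $t\to\infty$. Hence, for both schedulers,
\begin{align}\label{eq:tail}
\pr(Z_n>x)=e^{-\mu x}\Big(1+\sum_{j\ge0}\nu_{n,j}\frac{(\mu x)^{j+1}}{(j+1)!}\Big).
\end{align}
Let $r_n=\mu/(\mu+\mu_n)$. Integrating \eqref{eq:prod} gives
\begin{align}\label{eq:mean}
\e[\Delta_n]=\frac1\mu\Big(c_{n,0}+\sum_{j\ge0}c_{n,j+1}\nu_{n,j}\Big),\qquad
c_{n,j}=r_n^{j+1}\big(1+(j+1)(1-r_n)\big).
\end{align}
The coefficients are positive and decreasing, since $c_{n,j}-c_{n,j+1}=(j+2)r_n^{j+1}(1-r_n)^2$.

We write $f_n(p_n)$ for the value of \eqref{eq:mean} under the PS. The function $f_n$ is smooth, decreasing and strictly convex on $[0,1]$. In particular, the optimal pmf $p^*$ is unique.

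\section{Shortest Dominating Pattern}\label{sec:dom}
By \eqref{eq:tail}, a pattern dominates $p$ for all service rates if it satisfies $\nu_{n,j}\le(1-p_n)^j$ for all $n$ and $j$. The following lemma, proved in Appendix~\ref{app:lemma}, shows that these inequalities can all be met at once.

\begin{lemma}\label{lem:golden}
Let $p_n=k_n/K$ for all $n$. In the golden ratio pattern, every source with $p_n>0$ satisfies $\nu_{n,j}\le(1-p_n)^j$ for all $j\ge0$, and $\nu_{n,j}=0$ for all $j\ge5/p_n$.
\end{lemma}

This leads to our first theorem, whose proof is in Appendix~\ref{app:golden}.

\begin{theorem}\label{thm:golden}
Consider the base model with any rates $\mu,\mu_1,\dots,\mu_N$.
\begin{enumerate}
\item[(a)] If $p_n=k_n/K$ for all $n$, the golden ratio pattern of length $K$ strictly dominates $p$.
\item[(b)] Every pattern that dominates a pmf $p$ has frequencies $p$. Hence $p$ is rational, and the pattern length is a multiple of the least common denominator of $p$.
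\item[(c)] Let $p$ be any pmf. If a rational pmf with the same support is close enough to $p$, its golden ratio pattern $C$ satisfies $\e[\Delta_n^C]<\e[\Delta_n^p]$ whenever $0<p_n<1$, with equality for the other sources.
\end{enumerate}
\end{theorem}

By part (a), a PS with rational probabilities can be replaced without knowing the rates, the weights or the nondecreasing age penalties of the sources, and no source loses.

Matching the frequencies is not enough. The pattern $[1,1,2,3,4]$ has $\nu_{1,2}=2/5>(3/5)^2$, so by \eqref{eq:tail} it violates \eqref{eq:dom} for small $x$. The order of the blocks also matters. Blocks of sizes $1,7,1$, in that order, put the two rare sources next to each other and give $\nu_{2,2}=1/9>(2/9)^2$.

\section{Gain of the Optimal Cyclic Scheduler}\label{sec:gain}
We now return to the weighted AoI. For $0<u\le1$, define
\begin{align}\label{eq:gaindef}
g_n(u)=\frac{u\,\mu^3}{\mu_n^2(\mu+\mu_n)^2}\Big(\frac1{1+y}-e^{-y}\Big),\qquad\text{where } y=\frac{\mu_n(1-u)}{(\mu+\mu_n)u},
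\end{align}
and let $g_n(0)=0$. Note that $g_n(u)>0$ for $0<u<1$. The next theorem is proved in Appendix~\ref{app:gain}.

\begin{theorem}\label{thm:gain}
In the base model,
\begin{align}\label{eq:twosided}
\frac{N+3}{2(N+1)}\,\Delta_P^*\ \le\ \Delta_C^*\ \le\ \Delta_P^*-\sum_nw_ng_n(p_n^*).
\end{align}
For every $N\ge2$, the constant on the left is the best possible. Moreover, $\Delta_C^*=\Delta_P^*$ if and only if $p^*$ is a point mass. This happens if and only if some source $i$ satisfies
\begin{align}\label{eq:equal}
w_i\,\frac{\mu+4\mu_i}{(\mu+\mu_i)^4}\ \ge\ w_n\,\frac{3\mu+4\mu_n}{\mu_n^2(\mu+\mu_n)^2}\qquad\text{for all }n\ne i.
\end{align}
\end{theorem}

Thus the inequality of \cite[Theorem~1]{LUA} is strict exactly when \eqref{eq:equal} fails for every $i$. The exception does occur, since \eqref{eq:equal} holds when $w_i$ is close enough to one.

\section{Heterogeneous Service Times and Packet Drops}\label{sec:het}
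In the general model, the age of a source depends on which sources fill its gaps, and not only on the gap lengths. With packet drops, it also depends on arbitrarily long runs of consecutive gaps. One pattern still suffices, as we prove in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Consider the general model.
\begin{enumerate}
\item[(a)] For every rational pmf $p$, there is a pattern, depending only on $p$, that dominates $p$ for all distributions of the $Y_n$, all $\varepsilon_n$ and all $\mu_n$. The dominance is strict if every $Y_n$ has a positive density on $(0,\infty)$.
\item[(b)] Suppose that every $Y_n$ has a positive density on $(0,\infty)$. For every pmf $p$, some pattern $C$ satisfies $\e[\Delta_n^C]<\e[\Delta_n^p]$ whenever $0<p_n<1$, with equality for the other sources.
\item[(c)] For every integer $L\ge2$, there is a pmf on $L^2+1$ sources, with common denominator $L^2+L$, for which every pattern as in (a) has length at least $2^L$.
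\end{enumerate}
\end{theorem}

The density condition covers exponential service times with source-dependent rates. Part (c) shows that the length $K$ of Theorem~\ref{thm:golden} cannot be retained in this generality.

\section{Conclusion}\label{sec:con}
Every probabilistic scheduler with rational probabilities is dominated by a cyclic one, source by source and in distribution. In the model of \cite{LUA}, the golden ratio pattern does this with the least possible length. In that model we also determined when the optimal weighted ages coincide and how large their ratio can be. For the general model, we have no explicit upper bound on the length of the pattern in Theorem~\ref{thm:general}(a). Finding one, and finding the sharp ratio in that model, remain open.

\appendices

\section{Proof of Lemma \ref{lem:golden}}\label{app:lemma}
Fix any block of $k\ge1$ consecutive indices, and treat it as one source. Write $p=k/K$, $q=1-p$ and $\nu_j=p\,\e[(G-j)^+]$. We first show that
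\begin{align}\label{eq:claim}
\nu_j\le q^j\quad\text{for all $j$, except possibly for $j=2$ when $p>1/2$.}
\end{align}
There is equality for $j\le1$. If $k=1$, the only gap is $1/p$ and $\nu_j=(1-jp)^+$, so both assertions of the lemma hold. Assume from now on that $k\ge2$.

\subsection{Gap Structure}
Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers. We use the three gap theorem \cite{threegap}, which for the golden ratio reads as follows. If $d\ge3$ and $F_d\le k<F_{d+1}$, then $k$ consecutive multiples of $\alpha$ cut the circle into
\begin{itemize}
\item $k-F_d$ \emph{short} arcs of length $\alpha^d$,
\item $k-F_{d-1}$ \emph{medium} arcs of length $\alpha^{d-1}$,
\item $F_{d+1}-k$ \emph{long} arcs of length $\alpha^{d-2}$.
\end{itemize}
Let $s$ and $\ell$ be the fractions of short and long arcs for our block. Since $3F_{d+1}\le5F_d$ for $d\ge3$,
\begin{align}\label{eq:types}
5s+3\ell=2+(3F_{d+1}-5F_d)/k\le2.
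\end{align}

Each gap of the block is the number of pieces into which the $K$ points cut the corresponding arc. To bound it, consider $F_b$ consecutive multiples of $\alpha$, with $b\ge3$. They create pieces of lengths $\alpha^{b-1}$ and $\alpha^{b-2}$ only. If $1\le h\le b-1$, an arc of length $\alpha^h$ between two of these points consists of exactly $F_{b-h}$ pieces. Indeed, the identity $\alpha^h=\alpha^{h+1}+\alpha^{h+2}$ writes $\alpha^h$ as a sum of $F_{b-h}$ such lengths, and the representation is unique because $\alpha$ is irrational.

Choose $a$ with $F_a\le K<F_{a+1}$, and put $i=a-d\ge0$. Enlarging the index set to $F_{a+1}$ consecutive indices shows that an arc of length $\alpha^h$ gives a gap of at most $F_{a+1-h}$. If $i\ge1$, then $k<F_a$, and we can shrink the index set to $F_a$ consecutive indices that contain the block. Hence the gap is at least $F_{a-h}$. With $A=F_i$ and $B=F_{i+1}$, we obtain
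\begin{align}\label{eq:ranges}
G\in[A,B]\ \text{(short)},\qquad G\in[B,A+B]\ \text{(medium)},\qquad G\in[A+B,A+2B]\ \text{(long)}.
\end{align}
For $i=0$, the lower bounds in \eqref{eq:ranges} hold because $G\ge1$.

For $i\le2$, all gaps are at most $5$. For $i\ge3$, we have $B\le5A/3$, so the largest gap is at most $13/3$ times the smallest. In both cases $G\le5\,\e[G]=5/p$, which proves the second assertion of the lemma.

\subsection{The Case $i\le1$}
All gaps are at most $3$. Therefore $\nu_j=0$ for $j\ge3$, and $\nu_2\le\nu_1/2=q/2$. This is at most $q^2$ when $p\le1/2$.

\subsection{The Case $i=2$}
The ranges in \eqref{eq:ranges} are $[1,2]$, $[2,3]$ and $[3,5]$, so $\nu_j=0$ for $j\ge5$. Let $s'=\pr(G=1)\le s$. By \eqref{eq:types},
\begin{align}
1/p=\e[G]\le3-2s'+2\ell\le(13-16s')/3.
\end{align}
Thus $s'/p\le s'(13-16s')/3\le169/192<1$, and $\nu_2=1-2p+ps'\le q^2$.

Next, let $\tau=\e[(G-3)^+]\le2\ell$. Using \eqref{eq:types} again,
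\begin{align}
1/p=\e[\min(G,3)]+\tau\ge2-s+\ell+\tau\ge\frac{8+8\ell}5+\tau\ge\frac{8+9\tau}5.
\end{align}
Hence $\nu_3=p\tau\le(8q-3)/9$. Since $G\le5$, we also have $\nu_4\le\nu_3/2\le(8q-3)/18$. The AM--GM inequality gives
\begin{align}
9q^3+3\ge3(81/4)^{1/3}q\ge8q,\qquad 18q^4+3\ge4\cdot18^{1/4}q\ge8q.
\end{align}
Therefore $\nu_3\le q^3$ and $\nu_4\le q^4$.

\subsection{The Case $i\ge3$}
For $j\le A$, we have $\nu_j=1-jp\le q^j$. Since $A\ge2$, and $A\ge3$ when $i\ge4$, the only remaining case with $j\le3$ is $i=j=3$. There,
\begin{align}
K<F_{d+4}=3F_{d+1}+2F_d\le7k,
\end{align}
so $p>1/7$ and $3p-p^2>20/49>2/5\ge s$. Only a short arc can give $G=2$. Hence $\nu_3\le1-3p+ps\le q^3$.

Now let $j\ge4$ and $\beta=\pr(G>j)$. If $\beta=0$ then $\nu_j=0$, and if $\beta=1$ then $\nu_j=1-jp$. Assume $0<\beta<1$, and put
\begin{align}
G_+=\e[G\mid G>j],\qquad G_-=\e[G\mid G\le j],\qquad \kappa=G_-/G_+<1.
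\end{align}
The bound on the ratio of the gaps gives $\kappa\ge3/13$.

We claim that $\kappa\ge8/25$ if $\beta\le3/5$. Let $x=\pr(\text{long}\mid G>j)$ and $y=\pr(\text{short}\mid G\le j)$. By \eqref{eq:types}, $5(1-\beta)y\le2-3\beta x$. Also,
\begin{align}
(1-\beta)(5-3x)-(2-3\beta x)=(1-x)(3-5\beta)+\beta x\ge0.
\end{align}
Hence $y\le1-3x/5$, and \eqref{eq:ranges} yields
\begin{align}
G_-&\ge B-(B-A)y\ge(1-x)A+x\,(2A+3B)/5,\\
G_+&\le(1-x)(A+B)+x\,(A+2B).
\end{align}
Since $B\le2A$, both $A/(A+B)$ and $(2A+3B)/(5A+10B)$ are at least $8/25$. This proves the claim.

Put $z=\beta^{1/3}$ and $\chi(z)=z+z^2-3z^3$. From $1/p=\beta G_++(1-\beta)G_-$, we get
\begin{align}\label{eq:bracket}
\frac{4-3z}{pG_+}-1=(4-3z)\big(z^3+(1-z^3)\kappa\big)-1=(1-z)\big[4\kappa-1-(1-\kappa)\chi(z)\big].
\end{align}
The last bracket is nonnegative in both ranges of $\beta$:
\begin{itemize}
\item Let $\beta\le3/5$. The inequality $z(2z-1)^2\ge0$ gives $\chi(z)\le7z/4-2z^2\le49/128<7/17$. The bracket is then at least $4\kappa-1-7(1-\kappa)/17=(75\kappa-24)/17\ge0$.
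\item Let $\beta>3/5$. Then $z>5/6$. As $\chi$ decreases on $[1/2,1]$, we have $\chi(z)\le\chi(5/6)=-5/24$. The bracket is then at least $(91\kappa-19)/24>0$.
\end{itemize}
Thus $pG_+\le4-3z$. By Bernoulli's inequality with $j/4\ge1$, and then AM--GM,
\begin{align}
\nu_j=z^3(pG_+-jp)\le4z^3(1-jp/4)-3z^4\le4z^3q^{j/4}-3z^4\le q^j.
\end{align}
This completes the proof of \eqref{eq:claim}.

\subsection{A Source with $p>1/2$}
The case $p=1$ is trivial, so let $1/2<p<1$. The block of this source comes first. The remaining indices therefore form one block, of frequency $q<1/2$. By \eqref{eq:claim}, the fraction $\nu_2'$ of windows of length two that miss this second block is at most $p^2$. In a cyclic binary word, the two kinds of mixed pairs are equally frequent, so $\nu_2-\nu_2'=q-p$. Hence $\nu_2\le p^2+q-p=q^2$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:golden}}\label{app:golden}
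A source whose probability and frequency are both $0$, or both $1$, has the same age under the two schedulers.

For (a), dominance follows from \eqref{eq:prod}, \eqref{eq:tail} and Lemma~\ref{lem:golden}. If $0<p_n<1$, then $\nu_{n,j}=0<(1-p_n)^j$ for large $j$. Every $\nu_{n,j}$ has a positive coefficient in \eqref{eq:tail}, so the inequality is strict for every $x>0$.

For (b), let the pattern have frequencies $u_n$. By \eqref{eq:prod} and \eqref{eq:tail}, as $x\to0$,
\begin{align}
\pr(\Delta_n^C>x)-\pr(\Delta_n^p>x)=(p_n-u_n)(\mu x)^2/2+O(x^3).
\end{align}
Dominance forces $u_n\ge p_n$ for all $n$. Both vectors sum to one, so $u=p$.

For (c), let $0<p_n<1$ and fix an integer $j>5/p_n$. If the rational pmf $u$ is close enough to $p$, then $j\ge5/u_n$. Lemma~\ref{lem:golden} and \eqref{eq:mean} give
\begin{align}
\e[\Delta_n^C]\le f_n(u_n)-c_{n,j+1}(1-u_n)^j/\mu.
\end{align}
As $u\to p$, the right side converges to a value strictly below $f_n(p_n)$. \hfill$\blacksquare$

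\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}
\subsection{Comparison of Interleaved Frames with the PS}\label{app:inter}
We begin with a comparison that is also used in Appendix~\ref{app:general}. Let $p_m=k_m/K$, omit the sources with $k_m=0$, and assume that at least two remain. Fix a source $n$ and an integer $a\ge1$, and put $\lambda=(p_m/p_n)_{m\ne n}$. Let $M=(M_m)_{m\ne n}$ count the other sources between an occurrence of source-$n$ and the $a$th next one. In a pattern, the first occurrence is chosen uniformly.

Let $\Pi(t)$ have independent Poisson coordinates with means $t\lambda_m$. Let $\Gamma_a$ be an independent sum of $a$ unit exponentials. The labels of the PS can be generated by merging independent Poisson processes with rates $p_m/p_n$. Hence, under the PS, $M$ has the law of $\Pi(\Gamma_a)$.

For the repeated interleaved frame, $M_m$ counts the points of a uniformly shifted progression of spacing $1/k_m$ in an interval of length $a/k_n$. The shifts are independent. Averaged over the frame, $M$ therefore has the law of $\lfloor a\lambda+U\rfloor$, where $U$ has independent coordinates uniform on $[0,1)$ and the floor acts coordinatewise.

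Let $\nabla_m$ denote the forward difference in coordinate $m$. Let $\varphi$ be a function of nonnegative integer vectors, with bounded first differences, such that
\begin{align}\label{eq:dcx}
\nabla_m\nabla_l\varphi\ge0\qquad\text{for all $m,l$, including $m=l$}.
\end{align}
Define $\tilde\varphi(v)=\e[\varphi(\lfloor v+U\rfloor)]$ for real vectors $v\ge0$, and $\psi(t)=\e[\varphi(\Pi(t))]$. The function $\tilde\varphi$ is the multilinear interpolation of $\varphi$. By \eqref{eq:dcx}, it is supermodular and convex in each coordinate. Jensen's inequality, applied to one independent coordinate at a time, gives
\begin{align}\label{eq:poisson}
\tilde\varphi(t\lambda)\le\psi(t)\qquad\text{for }t\ge0.
\end{align}
Differentiating the Poisson probabilities gives
\begin{align}\label{eq:second}
\psi''(t)=\sum_{m,l}\lambda_m\lambda_l\,\e[\nabla_m\nabla_l\varphi(\Pi(t))]\ge0.
\end{align}
Consequently,
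\begin{align}\label{eq:chain}
\tilde\varphi(a\lambda)\le\psi(a)\le\e[\psi(\Gamma_a)].
\end{align}
The left end is $\e[\varphi(M)]$ for the interleaved frame, and the right end is $\e[\varphi(M)]$ for the PS.

\subsection{The Upper Bound}
Take $a=1$ and $\varphi(v)=(1+\sum_mv_m-j)^+$. Let $\hat G-1$ be Poisson with mean $(1-p_n)/p_n$, and put $\hat\nu_j=p_n\e[(\hat G-j)^+]$. By \eqref{eq:chain}, the average of $\nu_{n,j}$ over interleaved frames is at most $\hat\nu_j$, and $\hat\nu_j\le(1-p_n)^j$.

Write $r=r_n$. Since $c_{n,j+1}\ge r^{j+2}$, the average of $\e[\Delta_n]$ over the frames is at most
\begin{align}\label{eq:avg}
f_n(p_n)-\frac{r^2}\mu\sum_{j\ge0}r^j\big((1-p_n)^j-\hat\nu_j\big).
\end{align}
Every positive integer $G$ satisfies
\begin{align}
\sum_{j\ge0}r^j(G-j)^+=\frac G{1-r}-\frac{r(1-r^G)}{(1-r)^2}.
\end{align}
Apply this to $\hat G$ and to the geometric gap $G$ of the PS. They have the same mean. With $y=(1-r)(1-p_n)/p_n$, we have $\e[r^G]=r/(1+y)$ and $\e[r^{\hat G}]=re^{-y}$. The term subtracted in \eqref{eq:avg} is therefore
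\begin{align}
\frac{p_nr^4}{\mu(1-r)^2}\Big(\frac1{1+y}-e^{-y}\Big)=g_n(p_n).
\end{align}
Some frame is at least as good as the average. Hence $\Delta_C^*\le\sum_nw_n\big(f_n(p_n)-g_n(p_n)\big)$ for every rational $p$; for a point mass this is trivial. Letting $p\to p^*$ through rational pmfs with the support of $p^*$ proves the upper bound in \eqref{eq:twosided}.

\subsection{The Lower Bound and Its Sharpness}
Put $R=2(N+1)/(N+3)>1$. Given a pattern $C$ with frequencies $u_n$, define
\begin{align}
p_n=\frac{2u_n}{R+(3R-2)u_n}.
\end{align}
This is a concave function of $u_n$ that equals $1/N$ at $u_n=1/N$. Hence $\sum_np_n\le1$. Since each $f_n$ is decreasing, it suffices to show that $f_n(p_n)\le R\,\e[\Delta_n^C]$ for every $n$. This is clear if $u_n=0$.

For $u_n>0$, let $d_{-1}=R-1$ and $d_j=R(1-ju_n)^+-(1-p_n)^j$ for $j\ge0$. The trapezoid rule overestimates the integral of a convex function, so $\sum_{j\ge0}(1-ju_n)^+\ge\frac12+\frac1{2u_n}$. Therefore
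\begin{align}
\sum_{j\ge-1}d_j\ge\frac{3R}2-1+\frac R{2u_n}-\frac1{p_n}=0.
\end{align}
The sequence $R(1-ju_n)-(1-p_n)^j$ is concave in $j\ge0$, is positive at $j=0$, and tends to $-\infty$. So there is $J\ge0$ with $d_j\ge0$ for $j\le J$ and $d_j\le0$ for $j>J$. As the coefficients $c_{n,j}$ decrease, \eqref{eq:gap} and \eqref{eq:mean} give
\begin{align}
\mu\big(R\,\e[\Delta_n^C]-f_n(p_n)\big)\ge\sum_{j\ge-1}c_{n,j+1}d_j\ge c_{n,J+1}\sum_{j\ge-1}d_j\ge0.
\end{align}

For sharpness, take equal weights and equal dedicated rates tending to zero. Then $p^*$ is uniform and each $c_{n,j}$ tends to $1$ from below, so $\mu\Delta_P^*\to N+1$. The round robin pattern has $\nu_{n,j}=(1-j/N)^+$, so its weighted AoI tends to $(N+3)/(2\mu)$.

\subsection{The Case of Equality}
If $p^*$ is not a point mass, the upper bound in \eqref{eq:twosided} gives $\Delta_C^*<\Delta_P^*$. By convexity, $p^*$ is the point mass at $i$ if and only if $w_i|f_i'(1)|\ge w_n|f_n'(0)|$ for all $n\ne i$. This is \eqref{eq:equal}, because
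\begin{align}
|f_i'(1)|=\frac{c_{i,2}}\mu=\frac{\mu^2(\mu+4\mu_i)}{(\mu+\mu_i)^4},\qquad
|f_n'(0)|=\frac1\mu\sum_{j\ge1}jc_{n,j+1}=\frac{\mu^2(3\mu+4\mu_n)}{\mu_n^2(\mu+\mu_n)^2}.
\end{align}
Suppose that \eqref{eq:equal} holds, and let $C$ have frequencies $u_n$. In \eqref{eq:mean}, use $\nu_{i,1}=1-u_i$ and $\nu_{i,j}\ge0$ for $j\ge2$. For $n\ne i$, use $\nu_{n,j}\ge1-ju_n$. Since $1-u_i=\sum_{n\ne i}u_n$, we obtain
\begin{align}
\sum_nw_n\e[\Delta_n^C]\ge\Delta_P^*+\sum_{n\ne i}u_n\big(w_i|f_i'(1)|-w_n|f_n'(0)|\big)\ge\Delta_P^*.
\end{align}
The pattern $[i]$ attains $\Delta_P^*$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
Sources with $p_n=0$ are never scheduled, and a point mass is itself a CS. We may therefore assume that $0<p_n<1$ for all $n$. We keep the notation of the first part of Appendix~\ref{app:gain}.

\subsection{Reduction to the Count Vectors}
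Consider two consecutive source-$n$ packets delivered by the shared server. Let $Y$ be the service time of the first, and let $T$ be the time from its generation to the delivery of the second. Between the two deliveries, the age through the shared server rises from $Y$ to $T$. It exceeds $x$ for a time $(T-x)^+-(Y-x)^+$.

The number $J$ of source-$n$ attempts from one delivery to the next is geometric with success probability $1-\varepsilon_n$. It is independent of the labels and of the service times. Under a CS, the delivered occurrence performs an irreducible random walk on the cycle of source-$n$ occurrences, and its stationary law is uniform. For the PS and for any pattern with frequencies $p$, the ergodic theorem now gives
\begin{align}\label{eq:palm}
\pr(Z_n>x)=\rho_n\big(\e[(T-x)^+]-\e[(Y_n-x)^+]\big),\qquad \rho_n=\frac{p_n(1-\varepsilon_n)}{\sum_mp_m\e[Y_m]}.
\end{align}
Let $Y_{m,i}$ be independent copies of $Y_m$. Then $\e[(T-x)^+\mid J=a]=\e[\varphi(M)]$, where
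\begin{align}\label{eq:phi}
\varphi(v)=\e\Big[\Big(\sum_{i=1}^{a+1}Y_{n,i}+\sum_{m\ne n}\sum_{i=1}^{v_m}Y_{m,i}-x\Big)^+\Big].
\end{align}
This function has bounded first differences. It satisfies \eqref{eq:dcx} because $(\cdot-x)^+$ is convex and the service times are positive.

By \eqref{eq:prod} and \eqref{eq:palm}, dominance in (a) follows if we find a pattern with frequencies $p$ such that
\begin{align}\label{eq:goal}
\e[\varphi(M)]\le\e[\psi(\Gamma_a)]
\end{align}
for all $n$, all $a\ge1$, and all $\varphi$ with bounded first differences that satisfy \eqref{eq:dcx}.

\subsection{The Pattern}
Let $W_1,\dots,W_h$ be the possible interleaved frames, with probabilities $\pi_1,\dots,\pi_h$. For a positive integer $I$, let $C_I$ consist of $\lceil I\pi_1\rceil$ copies of $W_1$, then $\lceil I\pi_2\rceil$ copies of $W_2$, and so on. This pattern has frequencies $p$, and its count vector $M$ has three properties.
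\begin{enumerate}
\item[(P1)] $\e[M]=a\lambda$. Indeed, as the starting occurrence runs over the pattern, each entry of another source is counted $a$ times.
\item[(P2)] $|M_m/\lambda_m-a|\le2k_n$ for every $m$. Indeed, the segment after the starting occurrence, up to and including the $a$th next one, consists of some number $z$ of whole frames and at most two partial frames. Both $a$ and $M_m/\lambda_m$ then lie in $[zk_n,(z+2)k_n]$.
\item[(P3)] For fixed $a$, the law of $M$ converges to that of $\lfloor a\lambda+U\rfloor$ as $I\to\infty$. Indeed, the share of $W_i$ tends to $\pi_i$, and the number of segments that cross a junction between two runs stays bounded.
\end{enumerate}
We prove \eqref{eq:goal} for large $a$ and all $I$, and then for the remaining $a$ and large $I$.

\subsection{Large $a$}
Let $b=\e|\Gamma_a-\mathrm{median}(\Gamma_a)|$. The conditional means of $\Gamma_a$ below and above its median are $a-b>0$ and $a+b$. By the central limit theorem, $b\to\infty$ as $a\to\infty$. Choose $a_0\ge1$ so that $b\ge2K$ for all $a>a_0$.

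For such $a$, (P1) and (P2) show that $M$ lies in the box with opposite corners $(a-b)\lambda$ and $(a+b)\lambda$, and has its mean at the center. Given $M$, move each coordinate independently to one of its two endpoints, preserving its mean. This cannot decrease the expectation of $\tilde\varphi$, which is convex in each coordinate. The result is a random vertex, each coordinate of which is high with probability $1/2$.

Number the coordinates $1,\dots,N-1$, and let $V(H)$ be the value of $\tilde\varphi$ at the vertex whose set of high coordinates is $H$. Supermodularity gives the standard bound
\begin{align}
V(H)\le V(\emptyset)+\sum_{m\in H}\big(V(\{1,\dots,m\})-V(\{1,\dots,m-1\})\big).
\end{align}
On taking expectations, the sum telescopes. By \eqref{eq:poisson} and the convexity of $\psi$,
\begin{align}
\e[\varphi(M)]\le\frac{\tilde\varphi((a-b)\lambda)+\tilde\varphi((a+b)\lambda)}2\le\frac{\psi(a-b)+\psi(a+b)}2\le\e[\psi(\Gamma_a)].
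\end{align}

\subsection{Small $a$}
Fix $n$ and $a\le a_0$. Let $Q$ be the set of integer vectors $v$ with $0\le v\le(a+2k_n)\lambda$. By (P2) and (P3), $Q$ supports both $M$ and $\lfloor a\lambda+U\rfloor$. Put
\begin{align}
S=\max_{v\in Q}\max_{m,l}\nabla_m\nabla_l\varphi(v),\qquad \xi=\max_{v\in Q}\sum_mv_m,\qquad D=\e[\psi(\Gamma_a)]-\psi(a).
\end{align}
We bound both the slack $D$ and the error in (P3) in terms of $S$, so that the choice of $I$ does not depend on $\varphi$.

Let $\omega_a(t)=\e[(\Gamma_a-t)^+]-(a-t)^+$, which is positive for all $t>0$. Taylor's formula and \eqref{eq:second} give
\begin{align}\label{eq:slack}
D=\int_0^\infty\omega_a(t)\psi''(t)\,dt=\sum_{m,l}\sum_v\nabla_m\nabla_l\varphi(v)\;\lambda_m\lambda_l\int_0^\infty\omega_a(t)\,\pr(\Pi(t)=v)\,dt.
\end{align}
Every second difference is nonnegative and has a positive coefficient. Since $Q$ is finite, $D\ge\gamma S$ for some $\gamma>0$ that does not depend on $\varphi$ or $I$.

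For $v\in Q$, sum the increments of $\varphi$ along a monotone lattice path from $0$ to $v$. There are at most $\xi$ increments. Each differs from the corresponding $\nabla_m\varphi(0)$ by a sum of at most $\xi$ second differences at points of $Q$. Thus
\begin{align}
\Big|\varphi(v)-\varphi(0)-\sum_mv_m\nabla_m\varphi(0)\Big|\le\xi^2S.
\end{align}
Let $\delta_I$ be the $\ell^1$ distance between the two laws in (P3). By (P1), they have the same mean, so the affine part cancels and
\begin{align}
\e[\varphi(M)]\le\tilde\varphi(a\lambda)+\delta_I\xi^2S.
\end{align}
For large $I$, we have $\delta_I\xi^2\le\gamma/2$. Then \eqref{eq:poisson} yields
\begin{align}\label{eq:half}
\e[\varphi(M)]\le\psi(a)+D/2=\e[\psi(\Gamma_a)]-D/2.
\end{align}
There are finitely many pairs $(n,a)$ with $a\le a_0$. Hence one value of $I$, depending only on $p$, gives \eqref{eq:goal} in all cases.

\subsection{Strictness and Irrational Probabilities}
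Suppose that the service times have positive densities on $(0,\infty)$. Fix $x>0$ and $m\ne n$, and take $a=1$ in \eqref{eq:phi}. With positive probability, $Y_{n,1}+Y_{n,2}<x$ while $Y_{m,1}$ and $Y_{m,2}$ both exceed $x$. Hence $\nabla_m^2\varphi(0)>0$. Keeping only this term in \eqref{eq:slack}, and using \eqref{eq:palm} and \eqref{eq:half}, we see that the pattern lowers $\pr(Z_n>x)$ by at least
\begin{align}\label{eq:strict}
\tfrac12\,\rho_n(1-\varepsilon_n)\,\nabla_m^2\varphi(0)\,\lambda_m^2\int_0^\infty\omega_1(t)\,e^{-t(1-p_n)/p_n}\,dt>0.
\end{align}
This completes (a).

For (b), apply (a) to rational pmfs that converge to $p$ and have its support. The factor $\nabla_m^2\varphi(0)$ in \eqref{eq:strict} does not depend on the pmf. The other factors do not depend on $x$, and are positive and continuous in the pmf. By \eqref{eq:prod}, the reduction in $\e[\Delta_n]$ therefore stays bounded away from zero.

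Under the PS, the transmission counts between two source-$n$ deliveries have probabilities that are continuous in the pmf, with locally uniform geometric tails. Hence \eqref{eq:palm} is continuous in the pmf. By \eqref{eq:prod} and dominated convergence, so is $\e[\Delta_n^p]$. A close enough rational pmf thus gives the required pattern.

\subsection{Lower Bound on the Length}
For (c), let $p_1=1/(L+1)$, and give each of the other $L^2$ sources probability $1/(L^2+L)$. Let $C$ be a pattern as in (a), with $k$ occurrences of source-$1$. Since $C$ dominates $p$ in the base model, it has frequencies $p$ by Theorem~\ref{thm:golden}(b). Its length is therefore $(L+1)k$.

On average, $L$ entries lie between consecutive occurrences of source-$1$. So there is a set $H$ of exactly $L$ other sources such that one gap of source-$1$ contains at least $L$ entries from $H$. Give the sources in $H$ the deterministic service time $1$, and all other sources the service time $\eta>0$. Take no drops and $x=L-1$.

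Let $M_H=\sum_{m\in H}M_m$, with $n=a=1$. By \eqref{eq:prod} and \eqref{eq:palm}, dominance implies that $\e[(T-x)^+]$ is no larger under $C$ than under the PS. Letting $\eta\to0$, the same is true of $\e[(M_H-L+1)^+]$.

Under $C$, this expectation is at least $1/k$. Under the PS, the set $H$ and source-$1$ have equal probabilities, so $\pr(M_H\ge j)=2^{-j}$ and the expectation is $2^{1-L}$. Hence $k\ge2^{L-1}$, and the length of $C$ is at least $(L+1)2^{L-1}\ge2^L$. \hfill$\blacksquare$

\end{document}
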